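# Locally Private Gaussian Mixture Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds one sample from a distribution on $\mathbb R^d$, where $d\ge2$ is fixed. An analyst wants to fit a mixture of $k$ Gaussians to total variation error $\alpha$ under $\varepsilon$-local differential privacy. We give a protocol with $\tilde O((k/\alpha)^{d+1}/\varepsilon^2)$ users. It needs no separation between components, tolerates misspecification, and depends only polylogarithmically on the range of the means and covariances. We show that neither exponent can be lowered, even by fully interactive protocols. In particular, polylogarithmically many components already force the rate $n^{-1/(d+1)}$ in place of the parametric rate $n^{-1/2}$. Our main tool is a locally private form of polynomial partitioning. It also shows that halfspace counting and agnostic learning of halfspaces have sample complexity $\tilde\Theta(\alpha^{-(d+1)}/\varepsilon^2)$.

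## 1 Introduction

Differential privacy [DMNS06] limits what a computation reveals about any one participant. In its *local* form [KLNRS11], users randomize their own records, so nobody has to be trusted with raw data. The cost is statistical, and a main goal of the area is to determine that cost for standard models [DJW13].

Joseph, Kulkarni, Mao, and Wu [JKMW19] and Gaboardi, Rogers, and Sheffet [GRS19] determined it for one Gaussian on the line. About $1/(\alpha^2\varepsilon^2)$ users suffice, and not knowing the location or scale costs only logarithmic factors. Afzali, Ashtiani, and Sabato [AAS26] recently reached the same conclusion for mixtures of $k$ Gaussians on the line, with an extra factor $k^2$. We ask whether it survives when each record has several coordinates.

Two difficulties appear. First, a component can be extremely thin in an unknown direction. Univariate protocols handle an unknown scale with dyadic intervals, but a thin slanted component meets a huge number of dyadic cubes. Second, a partition adapted to the data must be found from private reports. At the sample sizes we target, the noise in a cell's count far exceeds the mass of a typical cell.

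### 1.1 Our Contributions

The dimension $d\ge 2$ is a constant throughout. Let $\kappa$ bound the means, the standard deviations, and their reciprocals. Let $\mathrm{OPT}$ be the total variation distance from the data distribution to the class of such $k$-mixtures. The notation $\tilde O,\tilde\Omega$ hides powers of logarithms, including $\log\kappa$, whose exponents depend on $d$.

**Theorem 1.1 (Informal).** *There is an $\varepsilon$-locally private protocol in which $\tilde O((k/\alpha)^{d+1}/\varepsilon^2)$ users send one bit each, and the analyst outputs a mixture of $k$ Gaussians with total variation error at most $5\,\mathrm{OPT}+\alpha$.*

The protocol uses $O(\log^2(k\kappa/\alpha))$ rounds. If $\kappa$ is polynomial in $k/\alpha$, then $O(1/\delta^2)$ rounds give the exponent $d+1+\delta$.

A mixture has only $O(k)$ parameters, so one might expect a much better bound. However, both exponents are necessary.

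**Theorem 1.2 (Informal).** *Even with full interaction:*

- *(a) Once $k\gtrsim\log^2(1/\alpha)$, learning requires $\tilde\Omega(k^d/(\alpha^{d+1}\varepsilon^2))$ users, even when $\mathrm{OPT}=0$.*
- *(b) Error $O(\mathrm{OPT})+\alpha$ requires $\tilde\Omega(k^{d+1}/(\alpha^2\varepsilon^2))$ users.*
- *(c) If negative mixing weights are allowed, Theorem 1.1 still holds and is tight in $k,\alpha,\varepsilon$ simultaneously.*

The same tools settle two distribution-free problems. The first is a multivariate analogue of estimating a distribution function.

**Theorem 1.3 (Informal).** *For data in a known set of $N$ points of $\mathbb R^d$, estimating the probability of every halfspace to error $\alpha$ has worst-case sample complexity $\alpha^{-(d+1)}/\varepsilon^2$, up to powers of $\log(N/\alpha)$. The same holds for agnostically learning a halfspace to excess error $\alpha$. Both statements extend to polynomial threshold functions of any fixed degree.*

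Some questions remain open. For nonnegative weights, the agnostic bounds differ by a factor $\min(k,\alpha^{1-d})$ when $k$ and $1/\alpha$ are both large. We do not determine the rate for $k\ll\log^2(1/\alpha)$. We also make no claim about the analyst's running time.

### 1.2 Related Work

Without privacy, $\tilde\Theta(kd^2/\alpha^2)$ samples are necessary and sufficient to learn Gaussian mixtures [ABH+20]. Under central privacy the dependence on $1/\alpha$ is still quadratic, up to logarithms [AMN24]. The exponent $d+1$ is therefore a cost of locality.

The closest local result is the one-round univariate learner of [AAS26], which uses piecewise polynomial approximation [CDSS14], as we do. In higher dimensions one can apply locally private hypothesis selection [GKK+20] to a cover, at a cost exponential in $k$. Figure 1 compares the bounds.

| Problem | Earlier work | This work |
|---|---|---|
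| $k$-mixtures, $d=1$ | $\tilde O(k^2/\alpha^2)$ [AAS26] | – |
| $k$-mixtures, $d\ge2$ | $(k\kappa/\alpha)^{O(k)}$, via [GKK+20] | $\tilde O((k/\alpha)^{d+1})$ |
| Lower bound for agnostic $k$-mixtures | $\Omega(k^2/\alpha^2)$, one round, $d=1$ [AAS26] | $\tilde\Omega(k^d/\alpha^{d+1}+k^{d+1}/\alpha^2)$ |
| Halfspace counting on $N$ points | $\mathrm{poly}(N)/\alpha^2$, via [ENU20] | $\tilde\Theta(\alpha^{-(d+1)})$ |

*Figure 1: Numbers of users, with the common factor $1/\varepsilon^2$ omitted.*

Some interaction is needed in Theorem 1.3. For $d\ge3$, the margin lower bound of [DF19] and the matrices of [HHL20] show that one-round halfspace learning can require $N^{\Omega(1)}$ users.

Polynomial partitioning is due to Guth and Katz [GK15], and [AMS13] applied it to range searching. Partitions with low crossing number were used for centrally private range counting in [MN12]. In both applications the algorithm knows the points being partitioned. Our contribution is to construct a partition for a distribution seen only through local randomizers.

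Our lower bounds hide a direction, as in [DKS17], using ridgelet-type perturbations [C99]. A statistical query lower bound of the form $(1/\alpha)^{\Omega(d)}$, for approximating the distance to a halfspace, appears in [FPR25]. We handle full interaction through the product structure of transcripts, as in [BGM+16, JMNR19].

## 2 Preliminaries

Users hold i.i.d. samples $x_1,\dots,x_n\sim P$. We identify distributions with their densities when these exist, and write $P\varphi=\int\varphi\,dP$. We take $\varepsilon\le1$ and $\alpha,\beta\le1/2$. Constants $C,c>0$ and $O(\cdot)$ may depend on $d$ and on a fixed degree bound $b$.

A protocol may use public coins. Its messages come from countable sets, and each depends on the sender's datum, the sender's private coins, and the transcript so far.

**Definition 2.1.** A protocol is *$\varepsilon$-locally private* if, for every value of the public coins, changing one user's datum changes the probability of each transcript by a factor of at most $e^\varepsilon$.

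In our protocols each user speaks once, and a *round* queries a batch of fresh users. Our lower bounds cover *fully interactive* protocols, in which users may speak repeatedly.

For $\kappa\ge2$, let $\mathcal M$ be the class of mixtures $\sum_{i\le k}w_iN(\mu_i,\Sigma_i)$ with $|\mu_i|\le\kappa$ and $\kappa^{-2}I\preceq\Sigma_i\preceq\kappa^2I$. Let $\mathcal M^\pm$ be the class of probability densities of the same form with real weights $|w_i|\le\kappa$.

Our only randomizer is a standard one-bit histogram, HIST (cf. [BS15]). Given a finite partition, user $i$ receives a public uniform sign $r_{iA}$ for each part $A$. She reports a bit $y_i$, which equals the sign of her own part with probability $e^\varepsilon/(1+e^\varepsilon)$ and its negation otherwise. This is $\varepsilon$-private on every input, so all of our protocols are private. With $n_0$ users and $\theta=\tanh(\varepsilon/2)$, the analyst sets
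$$\hat P(A)=\frac1{n_0\theta}\sum_iy_ir_{iA}$$
and extends $\hat P$ linearly.

**Lemma 2.2.** *Run HIST on several partitions, with a separate group of $n_0$ users for each. If $\varphi=\sum_Aa_A\mathbf 1_A$ is a fixed combination of their parts, then*
$$\Pr\big[|\hat P\varphi-P\varphi|>u\big]\le2\exp\Big(-\frac{n_0\theta^2u^2}{4\sum_Aa_A^2}\Big).$$

The *cells* of a nonzero polynomial $p$ are the connected components of $\{p\ne0\}$. For another nonzero polynomial $q$, the *zone* $Z_p(q)$ is the union of the cells of $p$ that meet $\{q=0\}$. On every other cell, $q$ has constant sign. If $p$ divides $p'$, then $Z_{p'}(q)\subseteq Z_p(q)$. We use three known geometric facts.

**Fact 2.3** ([GK15]; see [G16] for this form). *For every integrable $g\ge0$ on $\mathbb R^d$ and $D\ge1$, there is a nonzero polynomial of degree at most $D$ each of whose cells $A$ satisfies $\int_Ag\le CD^{-d}\int g$.*

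**Fact 2.4** ([W68, BB12]). *A nonzero polynomial of degree at most $D$ has at most $CD^d$ cells. The zero set of a nonzero polynomial of degree at most $\ell\le D$ meets at most $C\ell D^{d-1}$ of them. Here $C$ depends only on $d$.*

**Fact 2.5** ([CW89, H95]). *Any $m$ points of $\mathbb R^d$ can be ordered so that, for every $q$ of degree at most $b$, the indicator of $\{q>0\}$ changes at most $Cm^{1-1/d}$ times along the order.*

## 3 Private Polynomial Partitioning

We first find a partition in which every surface from a given family has a zone of small probability. All proofs appear in the Supplement.

**Theorem 3.1.** *Let $Q$ be a known probability density on $\mathbb R^d$, and suppose $P\le RQ$. Let $\mathcal Q$ be a finite set of nonzero polynomials of degree at most $b$. Let $\tau\le1/2$, let $B\ge2$ be an integer, and put $\Lambda=\log(R|\mathcal Q|/(\tau\beta))$.*

*Protocol PARTITION uses $O((1+\log_B(R/\tau))^2)$ rounds and $B^{2d}\tau^{-(d+1)}\varepsilon^{-2}\Lambda^{O(1)}$ users. It outputs a nonzero polynomial $p$ of degree at most $B^2\Lambda^{O(1)}/\tau$. With probability at least $1-\beta$,*
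$$P(Z_p(q))\le\tau\quad\text{for every }q\in\mathcal Q.$$

The parameter $B$ trades users for rounds. For a large constant $C$, set
$$T=\lceil\log_B(2R/\tau)\rceil,\qquad S=\lceil\log_B(4T/\tau)\rceil,\qquad D=\lceil CB^{S+1}T^{d-1}\rceil.$$

> **Algorithm 1: PARTITION**
>
> 1. Set $p\gets1$ and $W\gets\mathbb R^d$.
> 2. For each phase $t=1,\dots,T$:
>    - The analyst applies Fact 2.3 to $Q\mathbf 1_W$ with degree $D$, obtaining $p_t$. Set $p\gets p\,p_t$ and $H\gets\emptyset$.
>    - For $j=B^S,B^{S-1},\dots,B$:
>      - Fresh users run HIST on the cells of $p$ and the set $\{p=0\}$.
>      - Among unions $V$ of at most $j$ zones $Z_p(q)$, $q\in\mathcal Q$, the analyst picks one maximizing $\hat P(V\setminus H)$. Set $H\gets H\cup V$.
>    - Set $W\gets W\cap H$.
> 3. Output $p$.

The inner loop never needs the mass of an individual cell. A zone has about $\tau^{-(d-1)}$ cells, whose errors add in quadrature. Hence about $\tau^{-(d+1)}/\varepsilon^2$ users measure it to accuracy $\tau$. The loop uses these measurements to find a set $H$, made of few zones, outside which every zone is light.

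The outer loop handles the remaining mass. Since $H$ contains few cells, it holds at most a $1/B$ fraction of the $Q$-mass of $W$. After $T$ phases, $W$ is too small to carry much probability. Multiplying the polynomials preserves the progress of earlier phases and only adds their degrees.

## 4 Estimation from a Partition

Given the partition, one more round suffices. We order the cells and group them dyadically, as is done for range queries on the line [CKS19].

**Lemma 4.1.** *Let $p\neq0$ have degree at most $D$, where $D\ge\max(b,2)$. There are $O(\log D)$ partitions of $\{p\ne0\}$, one of them the partition into cells, with the following property. Call their parts* blocks. *For any $s\ge1$ nonzero polynomials of degree at most $b$, the complement of their zones in $\{p\ne0\}$ is a disjoint union of $O(sD^{d-1}\log D)$ blocks. On each of these blocks, all $s$ polynomials have constant sign.*

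### 4.1 Range Counting and Classification

**Theorem 4.2.** *Let $X\subset\mathbb R^d$ be a known set of $N$ points, and let $P$ be any distribution on $X$. For every integer $B\ge2$, an $\varepsilon$-locally private protocol with $O((1+\log_B(N/\alpha))^2)$ rounds and*
$$n=B^{2d}\alpha^{-(d+1)}\varepsilon^{-2}\log^{O(1)}\!\big(N/(\alpha\beta)\big)$$
*users estimates $P(q\ge0)$ to within $\alpha$, simultaneously for all $q$ of degree at most $b$, with probability at least $1-\beta$.*

*For data in $X\times\{\pm1\}$, the same resources suffice to find a degree-$b$ threshold function whose classification error is within $\alpha$ of the best.*

### 4.2 Gaussian Mixtures

**Theorem 4.3.** *Let $\mathcal F$ be $\mathcal M$ or $\mathcal M^\pm$, and let $P$ be any distribution on $\mathbb R^d$. For every integer $B\ge2$, protocol FIT is $\varepsilon$-locally private and uses $O((1+\log_B(k\kappa/\alpha))^2)$ rounds and*
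$$n=B^{2d}(k/\alpha)^{d+1}\varepsilon^{-2}\log^{O(1)}\!\big(k\kappa/(\alpha\beta)\big)$$
*users. With probability at least $1-\beta$, it outputs $\hat F\in\mathcal F$ with*
$$\mathrm{TV}(\hat F,P)\le5\inf_{F\in\mathcal F}\mathrm{TV}(F,P)+\alpha.$$

> **Algorithm 2: FIT**
>
> 1. Each user slightly perturbs her sample and confines it to a large cube.
> 2. Run PARTITION with $\tau=\alpha/k$ on a finite family of ellipsoids, and form the blocks.
> 3. The analyst splits each block into polylogarithmically many pieces (Lemma B.1). Fresh users run HIST on the pieces.
> 4. The analyst outputs the member of a finite net of $\mathcal F$ that best matches the estimates.

A Gaussian is close to a low-degree polynomial restricted to an ellipsoid. So the difference of two mixtures is essentially a polynomial on each block outside $2k$ zones. The pieces are chosen so that integrals over them recover the $L^1$ norm of any such polynomial up to a constant factor. This provides the tests for a minimum distance estimate in the style of [Y85].

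## 5 Lower Bounds

In this section protocols are fully interactive, $\varepsilon$-locally private, and successful with probability at least $2/3$. They may output arbitrary distributions or classifiers.

**Theorem 5.1.** *Let $\alpha\le c$ and $\kappa\ge k^2/\alpha$.*

*(a) If $k\ge C\log^2(1/\alpha)$, then learning every $P\in\mathcal M$ to total variation error $\alpha$ requires*
$$n\ge\frac{c\,k^d}{\varepsilon^2\alpha^{d+1}\log^{2d}(k/\alpha)}.$$

*(b) Let $A\ge1$ and $k\ge k_0(d,A)$. Achieving error $A\inf_{F\in\mathcal M}\mathrm{TV}(F,P)+\alpha$ for every $P$ requires*
$$n\ge\frac{c\,k^{d+1}}{\varepsilon^2\alpha^2\log^{d-1}k}.$$

*(c) If $k\ge C$ and $\alpha\le c/\log^2k$, then learning every $P\in\mathcal M^\pm$ to error $\alpha$ requires*
$$n\ge\frac c{\varepsilon^2}\Big(\frac k{\alpha\log^2k}\Big)^{d+1}.$$

**Theorem 5.2.** *For $\alpha\le c$ there is a grid $X$ of $\alpha^{-O(1)}$ points on which both tasks of Theorem 4.2 require $n\ge c\,\alpha^{-(d+1)}/\varepsilon^2$, already for $b=1$.*

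The proofs have three ingredients. We first bound what a transcript reveals in terms of what a single bounded function reveals. We then show that an oscillation in a random slab of width $w$ has mean squared correlation $O(w^{d+1})$ with every bounded function. Finally, we rewrite the standard Gaussian, almost exactly, as a mixture of $O(\log^2(1/w))$ Gaussians that includes components of width $w$ at a prescribed location. Reweighting those components creates the oscillation while keeping all weights nonnegative.

# Supplement

## A Proofs from Sections 2 and 3

**Proof of Lemma 2.2.** Given $x_i$, the signs $y_ir_{iA}$ are independent across parts $A$ and have means $\theta\mathbf 1_A(x_i)$. Let $a$ be the coefficient vector on user $i$'s partition. By Hoeffding's lemma, $\theta^{-1}\sum_Aa_Ay_ir_{iA}$ is conditionally sub-Gaussian with variance proxy $|a|^2/\theta^2$. Its conditional mean lies in $[-|a|,|a|]$, so its unconditional proxy is at most $2|a|^2/\theta^2$. Averaging within groups and summing over groups gives the claim. ∎

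We next analyze the inner loop of PARTITION. Fix a phase. Let $f(H,j)$ be the maximum of $P(V\setminus H)$ over unions $V$ of at most $j$ zones.

**Lemma A.1.** *Suppose that in the round with parameter $j$, every candidate $V$ satisfies $|\hat P(V\setminus H)-P(V\setminus H)|\le j\eta$. Then the updated set $H'$ satisfies*
$$\frac{f(H',j/B)}{j/B}\le\frac{f(H,j)}j+2B\eta.$$

*Proof.* The selected $V$ has $P(V\setminus H)\ge f(H,j)-2j\eta$. Write $V=V_1\cup\dots\cup V_B$, with at most $j/B$ zones in each $V_i$. For each $i$, consider the points of $V\setminus H$ covered only by $V_i$. These $B$ sets are disjoint, so one of them has mass at most $f(H,j)/B$.

Replace that $V_i$ by an arbitrary union $V'$ of at most $j/B$ zones. The result is again a candidate, so
$$f(H,j)\ge P(V\setminus H)-f(H,j)/B+P(V'\setminus H').$$
Hence $P(V'\setminus H')\le f(H,j)/B+2j\eta$. ∎

**Proof of Theorem 3.1.** By Fact 2.4, every zone in every phase has at most $M=O((TD)^{d-1})$ cells. Set $\eta=\tau/(8BST)$. In each round use
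$$n_0=\Big\lceil\frac{4M}{\theta^2\eta^2}\log\frac{2(|\mathcal Q|+1)ST}\beta\Big\rceil$$
users.

Condition on the past. The round with parameter $j$ has at most $(|\mathcal Q|+1)^j$ candidates, and each $V\setminus H$ is a union of at most $jM$ cells. By Lemma 2.2, the hypothesis of Lemma A.1 fails with probability at most
$$2(|\mathcal Q|+1)^j\exp\big(-jn_0\theta^2\eta^2/(4M)\big)\le\beta/(ST).$$
Assume from now on that it holds in all $ST$ rounds.

Let $H_t$ and $W_t$ be the sets at the end of phase $t$. Applying Lemma A.1 $S$ times, starting from $f(\emptyset,B^S)\le1$, gives for every $q\in\mathcal Q$
$$P\big(Z_{p_1\cdots p_t}(q)\setminus H_t\big)\le B^{-S}+2BS\eta\le\frac\tau{2T}.\tag{1}$$

The set $H_t$ consists of at most $2B^S$ zones, and so of at most $2B^SM$ cells. Each of these lies inside a cell of $p_t$. Fact 2.3 and the choice of $D$ give
$$Q(W_t)\le O(B^SMD^{-d})\,Q(W_{t-1})\le Q(W_{t-1})/B.$$
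Therefore $P(W_T)\le RB^{-T}\le\tau/2$.

Zones only shrink from phase to phase, and $W_T=\bigcap_tH_t$. Thus the final polynomial satisfies
$$Z_p(q)\subseteq W_T\cup\bigcup_{t\le T}\big(Z_{p_1\cdots p_t}(q)\setminus H_t\big).$$
Together with (1), this gives $P(Z_p(q))\le\tau$.

Finally, $S=O(T)$ and $D=O(B^2T^d/\tau)$. The protocol uses $ST$ rounds and $STn_0$ users, and $\deg p\le TD$. These are the stated bounds. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.** Choose one point in each of the $O(D^d)$ cells, and order the cells by applying Fact 2.5 to these points. The blocks are the unions of cells over dyadic intervals of this order.

Given $s$ polynomials, delete the $O(sD^{d-1})$ cells in their zones. Also cut the order wherever one of the indicators $\mathbf 1\{q>0\}$ changes between consecutive chosen points. There are $O(sD^{d-1})$ such cuts. This leaves $O(sD^{d-1})$ runs of cells, and on each run all signs are constant. Each run splits into $O(\log D)$ dyadic intervals. ∎

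In the next two theorems we obtain error $O(\alpha)$, which suffices after rescaling $\alpha$. We split $\beta$ evenly among the steps.

**Proof of Theorem 4.2.** The sets $\{q\ge0\}$ have bounded VC dimension, so they cut out $(N+1)^{O(1)}$ subsets of $X$. Represent each subset by a polynomial with no zero on $X$, adding a small positive constant if needed. Call this family $\mathcal Q$.

Choose a radius so small that every $q\in\mathcal Q$ has constant sign on the ball of that radius about each point of $X$. Each user replaces her point by a uniform point of its ball. This preserves $P(q\ge0)$ for all $q\in\mathcal Q$. The new distribution is at most $NQ$, where $Q$ is the average of the uniform densities on the $N$ balls.

Run PARTITION with $\tau=\alpha$, and let $D$ now denote the degree bound of its output. Run HIST on each partition of Lemma 4.1. Up to mass $\alpha$, each set $\{q\ge0\}$ with $q\in\mathcal Q$ is a disjoint union of $O(D^{d-1}\log D)$ blocks. By Lemma 2.2, groups of
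$$O\big(D^{d-1}\log D\cdot\log(|\mathcal Q|/\beta)/(\alpha^2\varepsilon^2)\big)$$
users estimate all of these unions to within $\alpha$.

For classification, fix $x_0\in X$ and run this protocol once for each label $y$, with separate users. Users whose label is not $y$ substitute $x_0$ for their point. A further group estimates the label frequencies, so the added mass at $x_0$ can be subtracted. This estimates the error of every classifier to within $O(\alpha)$, and the analyst outputs the minimizer. ∎

For mixtures we use Fact 2.3 a second time. This use involves no data.

**Lemma B.1.** *Let $\ell\ge2$. Up to a null set, any bounded measurable $A\subset\mathbb R^d$ can be split into $\ell^{O(1)}$ pieces $A_i$ such that every polynomial $q$ of degree at most $\ell$ satisfies*
$$\sum_i\Big|\int_{A_i}q\Big|\ge\frac23\int_A|q|.$$

*Proof.* Assume $A$ has positive measure. The polynomials of degree at most $\ell$ form a subspace of $L^1(A)$ of dimension $r=\binom{\ell+d}d$. Take an Auerbach basis $q_1,\dots,q_r$. That is, each $q_i$ has norm one, and the coefficients of any $q$ in this basis are at most $\|q\|_{L^1(A)}$ in absolute value. Put $g=\mathbf 1_A\sum_i|q_i|$. Then $\int g=r$, and $|q|\le\|q\|_{L^1(A)}\,g$ on $A$.

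Apply Fact 2.3 to $g$ with degree $D'=Cr\ell$, and intersect the cells with $A$. By Fact 2.4, the pieces on which $q$ changes sign carry $g$-mass $O(r\ell/D')\le1/3$. They therefore carry at most a third of $\int_A|q|$. On all other pieces, $|\int q|=\int|q|$. ∎

**Proof of Theorem 4.3.** Put $\Lambda=\log(k\kappa/(\alpha\beta))$.

*Preprocessing.* Let $\zeta=c\alpha/(k\kappa^2)$ and $\Omega=[-1/\zeta,1/\zeta]^d$. Each user adds uniform noise from $[-\zeta,\zeta]^d$. If the result lies outside $\Omega$, she replaces it by a uniform point of $\Omega$. The resulting density $P'$ is at most $\zeta^{-2d}+1$ times the uniform density on $\Omega$.

This operation moves each allowed Gaussian by $O(\kappa\zeta)$ in $L^1$, and so moves each $F\in\mathcal F$ by at most $\alpha$. Consequently
$$F(\Omega^c)\le\alpha,\qquad\|P'-F\|_1\le\|P-F\|_1+\alpha.\tag2$$

*Approximation.* Discretizing the parameters shows that $\mathcal F$ has an $\alpha$-net $\mathcal N\subseteq\mathcal F$ in $L^1$ with $\log|\mathcal N|=O(k\Lambda)$.

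For $F\in\mathcal N$, round each component to a fixed grid of $e^{O(\Lambda)}$ Gaussians. Restrict it to its ellipsoid of squared Mahalanobis radius $O(\Lambda)$, and replace the exponential there by a Taylor polynomial of degree $O(\Lambda)$. Each step costs at most $\alpha/(3k\kappa)$ in $L^1$ per component. We obtain
$$\tilde F=\sum_{i\le k}q_i\mathbf 1_{E_i},\qquad\|\tilde F-F\|_1\le\alpha.$$
Here $\deg q_i\le\ell=O(\Lambda)$, and the $E_i$ come from a fixed family of $e^{O(\Lambda)}$ ellipsoids.

*Tests.* Run PARTITION on $P'$ with $\tau=\alpha/k$, taking for $\mathcal Q$ the quadratics that define these ellipsoids. The output has degree at most $D=B^2\Lambda^{O(1)}k/\alpha$. Intersect each block with $\Omega$ and split it into pieces by Lemma B.1.

For $F,F'\in\mathcal N$, let $U$ be the part of $\Omega$ covered by the zones of their $2k$ ellipsoids. Then $P'(U)\le2\alpha$. Up to a null set, Lemma 4.1 divides $\Omega\setminus U$ into $O(kD^{d-1}\log D)$ blocks, on each of which $\tilde F-\tilde F'$ is a single polynomial.

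On each piece of these blocks, let $\varphi$ be the sign of the integral of $\tilde F-\tilde F'$ over that piece. Let $\varphi=0$ elsewhere. Lemma B.1 gives
$$F\varphi-F'\varphi\ge\frac23\int_{\Omega\setminus U}|F-F'|-O(\alpha).\tag3$$
The tests for the pair $(F,F')$ are $\varphi$ and $2\cdot\mathbf 1_U$.

There are at most $2|\mathcal N|^2$ tests. Each combines $kD^{d-1}\Lambda^{O(1)}\log D$ pieces, with coefficients of absolute value at most $2$. Run HIST on the pieces at each dyadic level. By Lemma 2.2, all tests are estimated to within $\alpha$ using
$$k^2D^{d-1}\Lambda^{O(1)}\log^2D/(\alpha^2\varepsilon^2)$$
users. Both this and the cost of PARTITION are within the claimed bound.

*Selection.* Output the $\hat F\in\mathcal N$ whose largest discrepancy from the estimates, over all tests, is smallest. Let $F^*\in\mathcal N$ be closest to $P$, and put $\Delta=\|F^*-P'\|_1$. Each test takes values in an interval of length $2$. So the discrepancy of $F^*$, and hence that of $\hat F$, is at most $\Delta+\alpha$.

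Now use the two tests for the pair $(\hat F,F^*)$. The first, with (3), gives
$$\int_{\Omega\setminus U}|\hat F-F^*|\le3\Delta+O(\alpha).$$
The second shows that $\hat F(U)$ and $F^*(U)$ are both at most $\Delta/2+O(\alpha)$. With (2), we get $\|\hat F-F^*\|_1\le4\Delta+O(\alpha)$, and therefore
$$\|\hat F-P\|_1\le5\|F^*-P\|_1+O(\alpha).\qquad∎$$

## C Proofs from Section 5

### C.1 Transcripts and Thin Slabs

Write $\Pi_P$ for the law of the transcript, including the public coins, when the data are drawn from $P$.

**Lemma C.1.** *Let $P_0$ be a fixed distribution and $P$ a random one. Suppose $\mathbb E(P\varphi-P_0\varphi)^2\le\rho$ for every fixed $\varphi$ with $|\varphi|\le1$. Then every $\varepsilon$-locally private protocol satisfies*
$$\mathbb E\,\mathrm{TV}(\Pi_{P_0},\Pi_P)\le3\varepsilon\sqrt{n\rho}.$$

*Proof.* Fix the public coins. The probability of a transcript $z$ factors as $\prod_ir_i(z,x_i)$. For a possible transcript, privacy forces each $r_i(z,\cdot)$ to be positive and to vary by a factor of at most $e^\varepsilon$. Set
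$$L_i(z)=\frac{P\,r_i(z,\cdot)}{P_0\,r_i(z,\cdot)}\ge e^{-\varepsilon}.$$
Then $\Pi_P=\Pi_{P_0}\prod_iL_i$. Also, $\Pi_{P_0}L_i$ is the transcript law when only user $i$ draws from $P$, so $L_i$ has mean one under $\Pi_{P_0}$. Since $-\log L\le1-L+(1-L)^2/L$,
$$\mathrm{KL}(\Pi_{P_0}\|\Pi_P)\le e^\varepsilon\sum_i\mathbb E_{z\sim\Pi_{P_0}}(L_i(z)-1)^2.$$

We have $L_i(z)-1=P\varphi-P_0\varphi$ for $\varphi=r_i(z,\cdot)/P_0r_i(z,\cdot)-1$. This function does not depend on $P$, and $|\varphi|\le e^\varepsilon-1$. So the expected divergence is at most $ne^\varepsilon(e^\varepsilon-1)^2\rho\le9n\varepsilon^2\rho$. Pinsker's and Jensen's inequalities finish the proof. ∎

Let $\gamma=N(0,1)$ and $\Gamma=N(0,I_d)$. For a function $g$ on $\mathbb R$ and a unit vector $v$, define
$$g^v(x)=\frac{g(\langle v,x\rangle)}{\gamma(\langle v,x\rangle)}\,\Gamma(x).$$
If $g=N(t,s^2)$, then $g^v$ is the Gaussian $N(tv,\,I+(s^2-1)vv^\top)$.

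We use the two profiles
$$\psi=\sum_{r=0}^d(-1)^r\binom drN(r,1),\qquad\psi_\sigma=\sum_{r=0}^d(-1)^r\binom drN(0,\sigma^2+r)\quad(0<\sigma\le1).$$
Both integrate to zero. Their Fourier transforms are bounded in absolute value by $|1-e^{i\xi}|^d$ and $(1-e^{-\xi^2/2})^d$ respectively, and hence by $C|\xi|^{(d-1)/2}$. For a width $w\le c$, put
$$f_{v,t}=\big(\psi((\cdot-t)/w)\big)^v.$$
A *random slab* $(v,t)$ has $v$ uniform on the sphere and $t$ independently uniform on $[0,1]$.

**Lemma C.2.** *For a random slab and every $|\varphi|\le1$,*
$$\mathbb E\Big(\int\varphi f_{v,t}\Big)^2\le Cw^{d+1}.$$
*The same holds with $\psi_\sigma$ in place of $\psi$, uniformly in $\sigma$.*

*Proof.* We use the classical smoothing property of the Radon transform. Let $g=\varphi\Gamma$, and let $g_v$ be its marginal along $v$. Then $|g_v|\le\gamma$ and $\widehat{g_v}(\xi)=\hat g(\xi v)$. Polar coordinates and Plancherel's theorem give
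$$\mathbb E_v\int|\widehat{g_v}(\xi)|^2|\xi|^{d-1}d\xi=C\|g\|_2^2=O(1).$$
Since also $|\hat g|\le1$, we get $\mathbb E_v\|g_v\|_{H^s}^2=O(1)$ for the Sobolev norm of order $s=(d-1)/2$.

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,2]$. Put $h_v=\chi g_v/\gamma$. Multiplication by the smooth, compactly supported function $\chi/\gamma$ is bounded on $H^s$, so $\mathbb E_v\|h_v\|_{H^s}^2=O(1)$. By the Gaussian tails of the profile,
$$\int\varphi f_{v,t}=\int\psi\Big(\frac{u-t}w\Big)\frac{g_v(u)}{\gamma(u)}\,du=\int\psi\Big(\frac{u-t}w\Big)h_v(u)\,du+O(e^{-c/w^2}).$$
By Plancherel's theorem, the last integral has squared $L^2(dt)$ norm
$$C\int w^2|\hat\psi(w\xi)|^2|\widehat{h_v}(\xi)|^2d\xi\le Cw^{d+1}\|h_v\|_{H^s}^2.$$
Averaging over $v$ proves the lemma. ∎

We also need a pointwise bound. Let $t\in[0,1]$ and $w\le c$. Let $g$ be a Gaussian density with mean in $[0,d]$ and variance in $[1,d+1]$. Since $u^2\le2+2(u-t)^2$,
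$$g((u-t)/w)/\gamma(u)\le Ce^{-c(u-t)^2/w^2}.\tag4$$

**Proof of Theorem 5.2.** By (4), there is a constant $a>0$ with $a|f_{v,t}|\le\Gamma$. So $P=\Gamma+af_{v,t}$ is a probability density bounded by $2\Gamma$. Some halfspace normal to $v$ has probabilities under $P$ and $\Gamma$ that differ by at least $cw$.

Let users clip each coordinate to $[-1/\alpha,1/\alpha]$ and round it to a multiple of $\alpha$. This changes halfspace probabilities by $O(\alpha)$. Take $w=C\alpha$ with $C$ large, so that the gap remains above $2\alpha$. A counting protocol then distinguishes $P$ from $\Gamma$ with advantage $1/3$, by checking whether all its answers are $\alpha$-accurate for the rounded $\Gamma$. Lemmas C.1 and C.2 give $n\ge c/(\varepsilon^2w^{d+1})$.

For classification, compare the joint densities $(\Gamma(x)+y\,af_{v,t}(x))/2$ and $\Gamma(x)/2$ on $\mathbb R^d\times\{\pm1\}$. Under the first, after rounding and with $C$ large, some halfspace has error at most $1/2-3\alpha$. Under the second, every classifier has error $1/2$. Running the learner and validating its output on $O(1/(\alpha^2\varepsilon^2))$ further users distinguishes the two cases. The same lemmas apply. The further users are negligible because $d\ge2$. ∎

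### C.2 Hiding Thin Components in a Gaussian

**Lemma C.3.** *Let $w\le c$ be a power of two. Let $\mathcal T\subset[0,2]$ be a nonempty set whose points are at least $w$ apart. There is a Gaussian mixture $g_0$ on $\mathbb R$ such that:*

- *it has at most $C|\mathcal T|\log^2(1/w)$ components, with means in $[-1/w,1/w]$ and variances in $[w^2/4,1]$;*
- *for each $t\in\mathcal T$, the component $N(t,w^2)$ has weight at least $c_0w$, where $c_0>0$ is a constant;*
- *$\|g_0-\gamma\|_1\le w^{d+1}$.*

*Proof.* Put $L=C\sqrt{\log(1/w)}$ and $\delta=w^{d+3}$. For $C$ large, every error of the form $O(e^{-cL^2})$ below is at most $\delta$.

If $s_1s_2/(s_1+s_2)\ge(Lh/2)^2$, then
$$\sum_{y\in h\mathbb Z}h\,N(\mu,s_1)(y)\,N(y,s_2)(x)=(1\pm\delta)\,N(\mu,s_1+s_2)(x).\tag5$$
Indeed, the product of the two densities on the left equals the density on the right times a Gaussian density in $y$ of variance $s_1s_2/(s_1+s_2)$. By Poisson summation, the Riemann sum of the latter is $1+O(e^{-cL^2})$.

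Let $\sigma_i=2^{-i}$ and $h_i=\sigma_i/L$, and define $J$ by $\sigma_J=w/2$. For real $y$, let $K_i(y,\cdot)$ be the probability distribution on
$$\{y'\in h_i\mathbb Z:\ |y'-y|\le L\sigma_i\}$$
that is proportional to $N(y,3\sigma_i^2)(y')$. It is within $O(\delta)$ in $\ell^1$ of the weights $h_iN(y,3\sigma_i^2)(y')$ on all of $h_i\mathbb Z$. By (5),
$$\Big\|\sum_{y'}K_i(y,y')N(y',\sigma_i^2)-N(y,\sigma_{i-1}^2)\Big\|_1=O(\delta).\tag6$$

Consider the walk $Y_0=0$, $Y_i\sim K_i(Y_{i-1},\cdot)$. We claim that the law of $Y_i$ is within $O(i\delta)$ in $\ell^1$ of the weights $h_iN(0,1-\sigma_i^2)(y)$ on $h_i\mathbb Z$. For $i=1$ this follows from the description of $K_1$. The inductive step is (5) with $h=h_{i-1}$, $s_1=1-\sigma_{i-1}^2$, and $s_2=3\sigma_i^2$. In particular,
$$\Pr[Y_J=y]\ge ch_J\quad\text{for all }y\in h_J\mathbb Z\cap[-3,3].\tag7$$

Now stop the walk at the first $i$ with $\mathrm{dist}(Y_i,\mathcal T)>L\sigma_i$, or at $J$ if there is none. Call this time $i^*$, and let
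$$g_1=\mathbb E\,N(Y_{i^*},\sigma_{i^*}^2).$$
Applying (6) at each step gives $\|g_1-\gamma\|_1=O(J\delta)$. A position reached at time $i$ lies within $3L\sigma_i$ of $\mathcal T$. So $g_1$ has $O(|\mathcal T|L^2J)$ components, and their means lie in $[-L,L]$.

Suppose $y\in h_J\mathbb Z$ is within $L\sigma_J\le1$ of $\mathcal T$. At time $i$, every path ending at $y$ is within
$$L\sigma_J+\sum_{j=i+1}^JL\sigma_j=L\sigma_i$$
of $\mathcal T$, so it is never stopped early. By (7), the component $N(y,\sigma_J^2)$ has weight at least $ch_J$ in $g_1$. On the other hand, the spacing of $\mathcal T$ gives $w\sum_{t\in\mathcal T}K_J(t,y)\le Ch_J$, and this sum vanishes for all other $y$. Hence, for small $c_0$,
$$g_0=g_1+c_0w\sum_{t\in\mathcal T}\Big(N(t,w^2)-\sum_yK_J(t,y)N(y,\sigma_J^2)\Big)$$
has nonnegative weights summing to one. By (6) and $w|\mathcal T|\le3$, we have $\|g_0-g_1\|_1=O(\delta)$. ∎

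**Proof of Theorem 5.1(a).** Let $m=\lfloor c_1k/\log^2(k/\alpha)\rfloor$ for a small constant $c_1$. The hypothesis on $k$ gives $m\ge1$. Let $w$ be a power of two in $[C_1\alpha/m,\,2C_1\alpha/m]$, for a large constant $C_1$.

Independently draw a uniform direction $v$, a uniform $u\in[0,1]$, and uniform signs $s_1,\dots,s_m$. Put $t_j=(j-1+u)/m$. For small $\alpha$, the points of
$$\mathcal T=\{t_j+rw:\ j\le m,\ 0\le r\le d\}$$
lie in $[0,2]$ and are at least $w$ apart. Take $g_0$ from Lemma C.3, let $a=2^{-d}c_0$, and set
$$P=g_0^v+a\sum_js_jf_{v,t_j}.$$

The sum changes the weight of each $N(t,w^2)^v$, $t\in\mathcal T$, by at most $c_0w$, and it has total integral zero. So $P$ is a mixture with nonnegative weights. It has $O(m\log^2(1/w))\le k$ components, and $P\in\mathcal M$.

The centers $t_j$ are $1/m$ apart and $mw$ is small. Thus each bump has all but a small fraction of its absolute mass within $1/(2m)$ of its center. It follows that
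$$\|P-\Gamma\|_1\ge\tfrac12amw\|\psi\|_1-w^{d+1}>4\alpha.$$
A learner therefore distinguishes $P$ from $\Gamma\in\mathcal M$ with advantage $1/3$.

For $|\varphi|\le1$, the random signs cancel the cross terms in $\mathbb E(\sum_js_j\int\varphi f_{v,t_j})^2$. Moreover, $(v,t_j)$ is a random slab when $j$ is uniform. Lemma C.2 gives
$$\mathbb E(P\varphi-\Gamma\varphi)^2\le Cmw^{d+1}+2w^{2d+2}.$$
By Lemma C.1, $n\ge c/(\varepsilon^2mw^{d+1})=\Omega(m^d/(\varepsilon^2\alpha^{d+1}))$. ∎

### C.3 Many Independent Directions

Let $(v_j,t_j)$, $j\le m$, be independent random slabs, and write $f_j=f_{v_j,t_j}$. With $c$ as in (4), let $\mathcal E$ be the event
$$\sup_x\sum_je^{-c(\langle v_j,x\rangle-t_j)^2/w^2}\le C(mw+\log m).\tag8$$

**Lemma C.4.** *For a suitable $C$ and all $m\ge2$, $\Pr[\mathcal E]\ge1-1/m$.*

*Proof.* The sets $\{(v,t):|\langle v,x\rangle-t|\le s\}$, indexed by $x$ and $s$, have bounded VC dimension. Each has probability at most $2s$. The relative VC inequality [BBL05] implies that, with probability $1-1/m$, every set of probability $\pi$ in such a class contains at most $2m\pi+O(\log m)$ of the $m$ draws. Taking $s=w,2w,\dots$ bounds the sum in (8) by
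$$\sum_{r\ge1}e^{-c(r-1)^2}\big(4mrw+O(\log m)\big).\qquad∎$$

In both remaining proofs, $P$ is a fixed function plus $\sum_j\pm\lambda f_j$ for some $\lambda>0$. Let $P_{-j}$ omit the $j$th term, and let $\mathcal E_{-j}\supseteq\mathcal E$ be the event (8) with the $j$th term omitted. In both cases $P$ will be a probability density on $\mathcal E$, and $P_{-j}$ will be one on $\mathcal E_{-j}$.

Condition on the signs and on all slabs but the $j$th, assuming $\mathcal E_{-j}$. Apply Lemmas C.1 and C.2 with $P_0=P_{-j}$, replacing $P$ by $P_{-j}$ outside $\mathcal E$. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{TV}(\Pi_P,\Pi_{P_{-j}})\big]\le0.01\quad\text{whenever}\quad n\le\frac c{\varepsilon^2\lambda^2w^{d+1}}.\tag9$$
Below, $\hat F$ denotes the distribution that the protocol outputs.

**Proof of Theorem 5.1(b).** Set $m=k-1$, $w=(\log m)/m$, $a=10\alpha$, and $\sigma=aw$. Build $f_j$ from the profile $\psi_\sigma$. Then
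$$f_j/w=G_j-H_j,\qquad G_j=N(t_j,\sigma^2w^2)^{v_j},$$
where $H_j$ collects the terms with $r\ge1$ and has integral one. By (4),
$$|H_j(x)|\le(C/w)\,e^{-c(\langle v_j,x\rangle-t_j)^2/w^2}\,\Gamma(x).$$
Hence $\bar H=\mathbb EH_j$ satisfies $|\bar H|\le C\Gamma$. On $\mathcal E$ we also have $m^{-1}\sum_j|H_j|\le C\Gamma$. Define
$$F=(1-a)\Gamma+\frac am\sum_jG_j\in\mathcal M,\qquad P=(1-a)\Gamma+a\bar H+\frac a{mw}\sum_jf_j.$$
For small $\alpha$, these bounds show that $P$ is a density on $\mathcal E$, and likewise $P_{-j}$ on $\mathcal E_{-j}$.

We have $P-F=a(\bar H-m^{-1}\sum_jH_j)$ and $\int H_j^2/\Gamma\le C/w$. By Cauchy–Schwarz and independence,
$$\mathbb E\|P-F\|_1\le Ca/\sqrt{mw}=Ca/\sqrt{\log m}.$$
So for $k\ge k_0(d,A)$, with probability at least $0.99$,
$$\tfrac12\|P-F\|_1\le\frac{\alpha}{2(A+1)}.\tag{10}$$

Suppose $n$ satisfies the condition in (9) with $\lambda=a/(mw)$. Let $S_j=\{x:|\langle v_j,x\rangle-t_j|\le\sigma w\}$, and call $j$ *found* if $\hat F(S_j)>a/(4m)$.

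When the data come from $P_{-j}$, the output is independent of the $j$th slab, so $\mathbb E\hat F(S_j)\le2\sigma w$. In that case $j$ is found with probability at most $8mw^2\le0.01$. By (9), when the data come from $P$, we have $\Pr[\mathcal E\text{ and }j\text{ is found}]\le0.02$.

By Markov's inequality, with probability at least $0.9$ the event $\mathcal E$ and the bound (10) hold and at least half of the indices are not found. Consider the union of the slabs $S_j$ for those indices. Since $G_j(S_j)\ge0.68$, this set shows that
$$\mathrm{TV}(\hat F,F)\ge(0.68-0.25)\,a/2>2\alpha.$$
But the promised guarantee and (10) give $\mathrm{TV}(\hat F,F)\le3\alpha/2$. So the protocol fails with probability at least $0.9$. Any successful protocol therefore has $n\ge cm^2/(\varepsilon^2a^2w^{d-1})$, which is the claimed bound. ∎

**Proof of Theorem 5.1(c).** Use the profile $\psi$. Set $m=\lfloor(k-1)/(d+1)\rfloor$ and $w=C_2\alpha(\log^2m)/m$ for a large constant $C_2$. The hypothesis on $\alpha$ gives $w\le1/m$. Let $S_j=\{x:|\langle v_j,x\rangle-t_j|\le w\}$. By (4) and (8), there is $L=O(\log m)$ such that on $\mathcal E$
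$$\sum_j|f_j|\le L\Gamma,\qquad\sum_j\mathbf 1_{S_j}\le L.$$
For independent uniform signs $s_j$, put $P=\Gamma+L^{-1}\sum_js_jf_j$. On $\mathcal E$ we have $P\in\mathcal M^\pm$, and on $\mathcal E_{-j}$ the function $P_{-j}$ is a density.

Let $\varphi_j=\mathrm{sgn}(f_j)\mathbf 1_{S_j}$. Then $\int\varphi_jf_j=c_2w$, where $c_2=\int_{-1}^1|\psi|>0$. Call $j$ *missed* if
$$|\hat F\varphi_j-P\varphi_j|\ge c_2w/L.$$
Flipping $s_j$ moves $P\varphi_j$ by $2c_2w/L$. So any fixed output misses $j$ for at least one value of $s_j$.

Suppose $n\le c/(\varepsilon^2w^{d+1})$. Applying (9) to both values of $s_j$ gives
$$\Pr[\mathcal E\text{ and }j\text{ is missed}]\ge(\Pr[\mathcal E]-0.02)/2\ge0.45.$$
Hence, with probability at least $0.35/0.9>1/3$, the event $\mathcal E$ holds and at least $m/10$ indices are missed. In that case
$$L\|\hat F-P\|_1\ge\sum_j|\hat F\varphi_j-P\varphi_j|\ge\frac{c_2mw}{10L}.$$
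For $C_2$ large, this gives $\mathrm{TV}(\hat F,P)>\alpha$, contradicting the guarantee. So $n>c/(\varepsilon^2w^{d+1})$, as claimed. ∎
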